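# A Sharp Threshold for Stable Clearing in Random Financial Networks with Credit Default Swaps and Default Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

A financial network with credit default swaps (CDSs) and default costs may have no clearing solution, and deciding whether it has one is NP-hard. The networks behind these results are carefully engineered. We ask what happens in typical ones. We consider sparse random networks in which each bank trades CDSs on randomly chosen banks with a safe dealer. We show that, for all default costs and every precision, with high probability all but $O(\sqrt{n\log n})$ of the $n$ banks can be approximately cleared at once.

We then determine when such near-solutions can be found in a stable way. Under three conditions (bounded exposure, no ties, and a common loss at the point of default), the answer depends on one number, the *amplification factor* $\lambda$. If $\lambda<1$, a linear-time algorithm clears all but an arbitrarily small fraction of the banks, and redrawing one bank's data changes its output at $O(1)$ banks on average. If $\lambda>1$, the same change must affect $\Omega(n)$ banks under *every* mechanism that reaches a certain constant accuracy with constant probability, whatever its running time. This rules out local algorithms and polynomials of degree $o(n)$. The second regime occurs with two CDSs per bank, and also with arbitrarily small default costs if banks are similar and well diversified. For one ensemble, we extend the lower bound to all subexponential-time algorithms, assuming that an instance of Goldreich's one-way function is exponentially hard.

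## 1 Introduction

A network stress test starts from a shock to the assets of some banks and asks how much every bank can still pay once all contracts are taken into account. This is the *clearing problem*. For networks of debt, it has a solution that can be found in polynomial time (Eisenberg and Noe, 2001), even if defaulting banks lose part of their assets to *default costs* (Rogers and Veraart, 2013).

*Credit default swaps* (CDSs) change this. A CDS pays its holder when a third bank, the *reference entity*, defaults, so one bank's failure can save another. Schuldenzucker, Seuken and Battiston (2020) showed that a network with CDSs and default costs may have no solution. Schuldenzucker, Seuken and Battiston (2017) proved that deciding existence is NP-hard at a constant precision, and that the search problem without default costs is PPAD-complete. The worst case is by now well understood. Exact versions are complete for FIXP (Ioannidis, de Keijzer and Ventre, 2022) and $\exists\mathbb R$ (Dohn, Hansen and Klinkby, 2024). Explicit inapproximability bounds (Ioannidis, de Keijzer and Ventre, 2023; Dohn, Hansen and Klinkby, 2024; Kanellopoulos and Melissourgos, 2026) have led to the sharp error thresholds of Čertík (2026).

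All of these hardness results wire banks into circuits. They do not tell a regulator whether the difficulty also arises in a market that nobody designed. Indeed, Schuldenzucker, Seuken and Battiston (2017) close by asking which empirical properties of a network make clearing feasible. We study this for random networks, where it comes down to two questions:

1. Does a typical network with CDSs and default costs have an approximate solution?
2. Which statistical property of the network decides whether one can be found?

In our model, each bank independently draws its external assets, a bounded number of CDS positions, and their reference entities. The counterparty to all CDSs is a dealer that cannot default, as in the original hardness proofs. An $(\varepsilon,\delta)$-*solution* clears all but a $\delta$ fraction of the banks to precision $\varepsilon$.

We answer the first question in the affirmative. For any default costs, any distribution of balance sheets and any $\varepsilon>0$, with high probability only $O(\sqrt{n\log n})$ banks need to be left out. Non-existence therefore concerns a vanishing part of a typical network (Section 3).

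Towards the second question, we define the *amplification factor* $\lambda$. It is the rate at which the effect of a shock to one bank grows as it passes through successive CDSs. Unlike the solutions themselves, it depends only on the distribution of a single bank's balance sheet. We assume three regularity conditions, stated in Section 2.3. If $\lambda<1$, we obtain $(\varepsilon,\delta)$-solutions in linear time for all constants $\varepsilon,\delta>0$ (Section 4).

Our main result is the converse. If $\lambda>1$, there are constants $\varepsilon,\delta>0$ such that every mechanism that finds $(\varepsilon,\delta)$-solutions with constant probability has *sensitivity* $\Omega(n)$. That is, redrawing the data of one random bank changes the recovery rates of a constant fraction of all banks, on average. This holds unconditionally, and even for mechanisms with unlimited running time. It excludes local algorithms and polynomials of degree $o(n)$ (Section 5). The best achievable sensitivity thus jumps from $O(1)$ to $\Omega(n)$ at $\lambda=1$.

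Next, we locate the threshold in concrete markets (Section 6). In a simple market where banks hold at most two CDSs, it lies at an average of exactly $3/2$ CDSs per bank. A wide spread in capital keeps a market below the threshold. In contrast, identically capitalized banks that spread a fixed exposure over $d$ reference entities can have $\lambda=\Omega(\sqrt d)$, however small the exposure and the default costs are.

A sensitivity bound does not by itself exclude every polynomial-time algorithm, and we do not prove such a statement for all ensembles. We do prove it, up to exponential time, for one ensemble under a cryptographic assumption (Section 7).

Random networks are a standard tool for studying contagion through debt (Gai and Kapadia, 2010; Amini, Cont and Minca, 2016). There, a branching number decides whether a cascade becomes large, but clearing is easy in either case. Our factor $\lambda$ extends the quantity that separates ordered from chaotic dynamics in the Boolean networks of Kauffman (1969), as identified by Derrida and Pomeau (1986). Our algorithm rests on the related notion of endogeny (Aldous and Bandyopadhyay, 2005). Correale et al. (2006) studied the clustering of fixed points of Boolean networks with methods from statistical physics.

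Our lower bound uses the *overlap gap* method of Gamarnik and Sudan (2017), in the form developed by Chen et al. (2019) and Gamarnik, Jagannath and Wein (2020). For sparse problems, this method usually approaches the best algorithm only as the degree or clause width grows (e.g., Bresler and Huang, 2021). Here it matches the algorithm at every fixed degree. To the best of our knowledge, this is the first such threshold for the clearing problem.

### Techniques Used

A clearing condition differs from a general constraint in that it determines one bank's recovery rate from the others. As a result, after discretization, the expected number of solutions with a given histogram equals a *probability*, and so is at most one. The same holds for pairs of solutions. This gives a second-moment bound at no cost, and concentration turns it into existence, as in Frieze (1990).

The same identity shows that the joint histogram of two solutions must be close to a fixed point of a two-copy mean-field map. A direct discretization does not suffice here, because an $\varepsilon$ error lets every bank choose among several grid values. We instead encode each solution through its set of defaulting banks. We then show that, for $\lambda>1$, the two-copy map has no fixed point with a small positive amount of disagreement. Two solutions are therefore either very close or far apart, and a mechanism of low sensitivity cannot cross the gap. For this last step, we adapt the resampling argument of Huang and Sellke (2025).

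### Basic Notation

We write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$, and $x=y\pm\varepsilon$ for $|x-y|\le\varepsilon$. *With high probability* means with probability tending to one as $n\to\infty$. We write $W$ for the $\ell_1$-Wasserstein distance between laws on $[0,1]$ or $[0,1]^2$. Both spaces of laws are compact under $W$.

The *histogram* of a vector is the law of a uniformly random coordinate. Over a finite alphabet $\mathcal A$, vectors of length $n$ have at most $(n+1)^{|\mathcal A|}$ histograms. By the method of types, the probability $P_q(\pi)$ that $n$ independent samples from $q$ have a given histogram $\pi$ satisfies
$$(n+1)^{-|\mathcal A|}\exp(-n\,\mathrm{KL}(\pi\|q))\le P_q(\pi)\le\exp(-n\,\mathrm{KL}(\pi\|q)).\tag{1}$$

## 2 Random Financial Networks with Credit Default Swaps

We use the clearing model of Schuldenzucker, Seuken and Battiston (2017, 2020) and draw the network at random. It is convenient to describe bank $i$ by its *loss* $x_i=1-r_i\in[0,1]$, where $r_i$ is its recovery rate. A CDS of notional $c$ on bank $k$ then creates a liability of $c\,x_k$.

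### 2.1 The Model

**Ensemble.** Fix an integer $d\ge1$ and default cost parameters $\alpha,\beta\in[0,1]$. A *type* $\tau=(e,c_1,\dots,c_d)$ consists of external assets $e\ge0$ and $d$ signed notionals. If $c_m>0$, the bank has bought protection in slot $m$. If $c_m<0$, it has sold protection, and if $c_m=0$, the slot is empty. An *ensemble* consists of $d$, $\alpha$, $\beta$ and a probability law on types. It does not depend on $n$.

**Random Network.** Each of $n$ banks owes a debt of 1 to an outside creditor. Bank $i$ has a *record* $\omega_i$, which consists of a type $\tau_i$ drawn from the ensemble and $d$ reference entities drawn uniformly from $\{1,\dots,n\}$. All draws are independent.[^1] The counterparty to every CDS is a dealer with enough external assets to always pay in full. For $x\in[0,1]^n$, we write $x[i]\in[0,1]^d$ for the losses of the reference entities of $i$.

[^1]: In expectation, at most $d$ banks draw themselves as a reference entity. Deleting these contracts changes only those banks' conditions and affects none of our existence or threshold results.

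**Assets and Liabilities.** If its reference entities have losses $u\in[0,1]^d$, a bank of type $\tau$ has assets, assets after default costs, and liabilities
$$a=e+\sum_m c_m^+u_m,\qquad a'=\alpha e+\beta\sum_m c_m^+u_m,\qquad l=1+\sum_m c_m^-u_m .$$
Its *surplus* is $g(\tau,u):=a-l$, and its loss is
$$\Phi(\tau,u):=\begin{cases}0&\text{if } g(\tau,u)\ge0\\ 1-a'/l&\text{if } g(\tau,u)<0.\end{cases}$$
An exact solution to the clearing problem is a vector $x$ with $x_i=\Phi(\tau_i,x[i])$ for all $i$.

### 2.2 Approximate Solutions and Sensitivity

**Definition 1** (Approximate Solution). A vector $x\in[0,1]^n$ is $\varepsilon$-*clearing at bank* $i$ if, with $a,a',l$ evaluated at $(\tau_i,x[i])$, at least one of the following holds:
$$x_i\le\varepsilon\ \text{ and }\ a\ge(1-\varepsilon)l,\qquad\qquad x_i=1-a'/l\pm\varepsilon\ \text{ and }\ a<(1+\varepsilon)l.$$
All other banks are *exceptional*. We call $x$ an $(\varepsilon,\delta)$-*solution* if at most $\delta n$ banks are exceptional.

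The condition at a single bank is that of Schuldenzucker, Seuken and Battiston (2017). It holds in particular if $x_i=\Phi(\tau_i,x[i])\pm\varepsilon$. The parameter $\delta$ is modeled on Babichenko, Papadimitriou and Rubinstein (2016). Allowing $\delta>0$ makes lower bounds stronger.

A *mechanism* $\mathcal M$ is any measurable map from a network and an independent random seed to $\mathbb R^n$. We measure its stability in the spirit of Varma and Yoshida (2021).

**Definition 2** (Sensitivity). Let $\omega^{(i)}$ be the random network $\omega$ with record $i$ redrawn. The *sensitivity* of $\mathcal M$ is
$$\sigma:=\frac1n\sum_{i=1}^n\mathbb E\,\|\mathcal M(\omega)-\mathcal M(\omega^{(i)})\|_1,$$
where both runs use the same seed.

For outputs in $[0,1]^n$ we always have $\sigma\le n$.

### 2.3 Regular Ensembles

Our existence result needs no assumptions. The threshold needs the following ones.

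**Definition 3** (Regular Ensemble). An ensemble is *regular* if it has three properties.

1. *Bounded exposure:* $\sum_m|c_m|\le\Lambda$ for all types, and $\gamma:=\beta\Lambda<1$.
2. *No ties:* there is a $K$ such that $\mathbb P(|g(\tau,u)|\le t)\le Kt$ for all $u\in[0,1]^d$ and $t>0$.
3. *Common jump:* either (i) $\alpha=\beta<1$, and we set $\Delta:=1-\alpha$; or (ii) no bank sells protection, all banks have the same $e<1$, and $\Delta:=1-\alpha e-\beta(1-e)>0$.

The first property holds, for example, if total CDS notionals stay below a fixed fraction of a bank's debt. The third says that a bank that just barely defaults has loss $\Delta$, whatever its type.

The second property holds if $e$ has a bounded density conditional on the notionals. In case (ii), it also holds if the notionals are independent and each is either zero or drawn from a bounded density. To see this, condition on the set of non-empty slots. For small $t$, the event $|g|\le t$ requires a non-empty slot with $u_m\ge(1-e)/(2\Lambda)$, and then $c_mu_m$ has a bounded density.

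Define the *loss given default* as $\psi(\tau,u):=\Delta+\beta\,(1-a/l)^+$.

**Lemma 1.** *In a regular ensemble, the following hold.*

1. *$\Phi=\psi\cdot\mathbf 1\{g<0\}$, and $\psi=\Delta$ whenever $g\ge0$. Thus $\Phi$ takes values in $\{0\}\cup[\Delta,1]$. It is monotone in each $u_m$, in a direction given by the sign of $c_m$.*
2. *$|\psi(\tau,u)-\psi(\tau,v)|\le\beta\sum_m|c_m|\,|u_m-v_m|$.*
3. *There is a constant $C$ such that $\mathbb E|\Phi(\tau,U)-\Phi(\tau,V)|\le C\,\mathbb E\|U-V\|_\infty$ whenever $(U,V)$ is independent of $\tau$.*
4. *If $x$ is $\varepsilon$-clearing at $i$, there is a bit $b_i$ with $x_i=b_i\,\psi(\tau_i,x[i])\pm2\varepsilon$. This bit equals $\mathbf 1\{g(\tau_i,x[i])<0\}$ unless $|g(\tau_i,x[i])|\le(1+\Lambda)\varepsilon$.*

*Proof.* In both cases of the common jump property, $1-a'/l=\Delta+\beta(1-a/l)$. So $\Phi$ is a nonincreasing function of $a/l$, which is monotone in each $u_m$. This gives part 1.

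Where $a<l$, the derivative of $a/l$ in $u_m$ is $c_m^+/l-a\,c_m^-/l^2$, which is at most $|c_m|$ in absolute value. This gives part 2.

For part 3, fix $u$ and $v$. The two surpluses differ by at most $\Lambda\|u-v\|_\infty$, so the default status differs with probability at most $K\Lambda\|u-v\|_\infty$. Otherwise part 2 applies. Now average over $(U,V)$.

For part 4, let $b_i=0$ if the first case of Definition 1 holds and $b_i=1$ otherwise. Then use the identity above and $l\le1+\Lambda$. □

### 2.4 The Amplification Factor

Fix a regular ensemble. For a law $\mu$ on $[0,1]$, let $T\mu$ be the law of $\Phi(\tau,U)$, where the $U_m$ are drawn from $\mu$ independently of each other and of $\tau$. We call $\mu$ *stationary* if $T\mu=\mu$. By Lemma 1, $T$ is continuous, so a stationary law exists by Schauder's theorem.

Consider the complete $d$-ary tree of depth $L$, with an independent type at each inner node. Given losses at the leaves, apply $\Phi$ level by level and call the loss at the root $\Phi_L$. If the leaf vectors $(U,V)$ are independent of the types, then Lemma 1 and induction give
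$$\mathbb E|\Phi_L(U)-\Phi_L(V)|\le C^L\sum_\ell\mathbb E|U_\ell-V_\ell|.\tag{2}$$

Now let $\mu$ be stationary and draw the leaves independently from $\mu$. Write $\Phi_L(\ell\leftarrow u)$ for the loss at the root after leaf $\ell$ is overwritten by $u$. The total *response* at distance $L$ to changing a loss from $u$ to $v$ is
$$S_L(u,v):=\sum_\ell\mathbb E\,|\Phi_L(\ell\leftarrow u)-\Phi_L(\ell\leftarrow v)|.$$

**Definition 4** (Amplification Factor). Let $I_L:=\mathbb E\,S_L(X,X')$, where $X,X'$ are independent with law $\mu$. The *amplification factor* of $\mu$ is
$$\lambda(\mu):=\limsup_{L\to\infty}I_L^{1/L}.$$
A regular ensemble is *subcritical* if $\lambda(\mu)<1$ for some stationary $\mu$, and *supercritical* if $\lambda(\mu)>1$ for every stationary $\mu$.

We abbreviate these cases as $\lambda<1$ and $\lambda>1$. The only remaining case is that the smallest amplification factor is exactly one.

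The next lemma shows that amplification is driven by changes of default status. We need four more quantities:

- $p:=\mu([\Delta,1])$ is the default probability.
- $A_L:=S_L(0,\Delta)$ is the response to a bank that just barely defaults.
- $M_L$ is the least constant with $S_L(u,v)\le M_L|u-v|$ for all $u,v$.
- $N(u,v)$ is the expected number of slots $m$ at which a bank's default status differs between $u_m=u$ and $u_m=v$, when the other slots are drawn from $\mu$.

**Lemma 2.** *For every stationary $\mu$, the following hold.*

1. *$S_L(0,u)=A_L+S_L(\Delta,u)$ for $u\ge\Delta$, and $2p(1-p)A_L\le I_L\le M_L$.*
2. *$A_L\,N(u,v)\le S_{L+1}(u,v)\le A_L\,N(u,v)+\gamma M_L|u-v|$.*
3. *If $\lambda(\mu)>1$, then $0<p<1$ and $\sup_LA_L=\infty$.*

*Proof.* By Lemma 1, $\Phi_L(\ell\leftarrow u)$ is monotone in $u$. Hence $S_L$ is additive over adjacent intervals. Part 1 follows, since exactly one of $X,X'$ is zero with probability $2p(1-p)$.

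For part 2, consider the tree of depth $L+1$. By stationarity, its nodes at depth $L$ are independent with law $\mu$. Therefore
$$S_{L+1}(u,v)=\sum_m\mathbb E\,S_L(Y_m,Y'_m),$$
where $Y_m$ and $Y'_m$ are the losses of one bank when its slot $m$ is set to $u$ and to $v$. Let $\psi_m,\psi_m'$ be the corresponding values of $\psi$. If the default status is the same, then $S_L(Y_m,Y'_m)\le M_L|\psi_m-\psi'_m|$. If it differs, one of $\psi_m,\psi'_m$ equals $\Delta$, and by part 1 the term lies between $A_L$ and $A_L+M_L|\psi_m-\psi'_m|$. Finally, $\sum_m|\psi_m-\psi'_m|\le\gamma|u-v|$.

For part 3, note that $p=0$ implies $I_L=0$. If $p=1$, then almost surely every node defaults, both before and after a leaf is redrawn. Part 2 of Lemma 1 then gives $I_L\le\gamma^L$. So $0<p<1$. Since there are no ties, $N(u,v)\le dK\Lambda|u-v|$, and thus $M_{L+1}\le dK\Lambda A_L+\gamma M_L$. If $A_L$ were bounded, then $M_L$ and $I_L$ would be bounded too, contradicting $\lambda(\mu)>1$. □

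## 3 The Existence of Near-Solutions

We first show that there is always something to find. The ensemble need not be regular in this section.

**Theorem 1.** *For every ensemble and every $\varepsilon>0$, with high probability there is a vector that is $\varepsilon$-clearing at all but $O(\sqrt{n\log n})$ banks.*

*Proof.* Let $\mathcal A\subset[0,1]$ be a finite grid of spacing at most $\varepsilon$, and let $\hat\Phi$ be $\Phi$ rounded to this grid. Let $\hat T$ be the corresponding map on laws on $\mathcal A$. It is given by polynomials. Let $Z$ be the number of $x\in\mathcal A^n$ with $x_i=\hat\Phi(\tau_i,x[i])$ for all $i$.

Fix $x$ with histogram $\pi$. The values $\hat\Phi(\tau_i,x[i])$ are independent with law $\hat T\pi$, so $x$ is counted with probability $\prod_i(\hat T\pi)(x_i)$. Summing over $x$ gives
$$\mathbb EZ=\sum_\pi P_{\hat T\pi}(\pi).$$
By Brouwer's theorem, $\hat T$ has a fixed point $\pi^*$. Choose a histogram $\pi$ that has the same support as $\pi^*$ and is within $O(1/n)$ of it. Then $\hat T\pi$ is also within $O(1/n)$ of $\pi^*$, so $\mathrm{KL}(\pi\|\hat T\pi)=O(1/n)$. By (1), $\mathbb EZ\ge n^{-O(1)}$.

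A pair of vectors is a single vector over $\mathcal A^2$, on which a bank acts by applying $\hat\Phi$ to each component. The same computation therefore writes $\mathbb EZ^2$ as a sum of probabilities, one for each histogram over $\mathcal A^2$. Hence $\mathbb EZ^2\le(n+1)^{|\mathcal A|^2}$, and
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge n^{-O(1)}.$$

Let $V$ be the minimum, over $x\in\mathcal A^n$, of the number of banks with $x_i\ne\hat\Phi(\tau_i,x[i])$. Changing one record changes $V$ by at most one. By McDiarmid's inequality, $\mathbb P(|V-\mathbb EV|\ge t)\le2\exp(-2t^2/n)$. Since $\mathbb P(V=0)\ge n^{-O(1)}$, we get $\mathbb EV=O(\sqrt{n\log n})$. A second application gives $V=O(\sqrt{n\log n})$ with high probability. □

## 4 Clearing Below the Threshold

In a subcritical ensemble, it is enough to iterate the clearing rule from a suitable random starting point.

**Theorem 2.** *For every subcritical ensemble and all $\varepsilon,\delta>0$, there is a randomized algorithm that uses $O(n)$ arithmetic operations, has sensitivity $O(1)$, and returns an $(\varepsilon,\delta)$-solution with high probability.*

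*Proof.* Let $\mu$ be stationary with $\lambda(\mu)<1$, and choose $L$ with $I_L\le\varepsilon\delta/4$. Draw $x^0_1,\dots,x^0_n$ independently from $\mu$, set $x_i^{t+1}=\Phi(\tau_i,x^t[i])$, and return $x^L$.

Fix a bank $i$ and follow references from it for $L+1$ steps. With probability $1-O(1/n)$, no bank is met twice. In that case, $x_i^L$ and $x_i^{L+1}$ arise from the same tree of depth $L$, with leaf values taken from $x^0$ and $x^1$, respectively. The values from $x^1$ depend only on the types at depth $L$ and on $x^0$ at depth $L+1$. So all these leaf values are independent with law $\mu$, and they are independent of the types above them. Replacing one leaf at a time gives
$$\mathbb E|x_i^{L+1}-x_i^L|\le I_L+O(1/n).$$
By (2), we may replace $\mu$ in the algorithm by a finitely supported rational law while increasing this bound by at most $\varepsilon\delta/4$. This law and $L$ do not depend on $n$.

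By Markov's inequality, the expected number of banks with $|x_i^{L+1}-x_i^L|>\varepsilon$ is at most $\delta n/2+O(1)$. The explorations from two distinct banks meet with probability $O(1/n)$, so this number has variance $O(n)$. It is therefore at most $\delta n$ with high probability.

Finally, each output coordinate reads at most $1+d+\dots+d^{L-1}$ records, and it changes only if one of them is redrawn. So $\sigma\le1+d+\dots+d^{L-1}$. □

## 5 The Sensitivity of Clearing Above the Threshold

We now prove our main result. We say that a mechanism *succeeds* if its output is within $\ell_1$ distance $\delta n$ of an $(\varepsilon,\delta)$-solution. This leaves room for any final repair step that changes little.

**Theorem 3.** *For every supercritical ensemble there are constants $\varepsilon,\delta,c,C>0$ such that the following holds for all large $n$. If a mechanism has sensitivity $\sigma$ and succeeds with probability $\rho$, then*
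$$\rho^2\le C\,h\,\sigma/n+\exp(-ch)\qquad\text{for all }1\le h\le n.$$
*In particular, $\sigma=o(n)$ implies $\rho=o(1)$, and $\rho=\Omega(1)$ implies $\sigma=\Omega(n)$.*

The proof compares solutions of two correlated networks. We call $(\omega,\omega')$ an *$s$-pair* if $\omega$ is a random network and $\omega'$ arises from it by redrawing each record independently with probability $s$.

The corresponding mean-field map acts on laws $\nu$ on $[0,1]^2$. Let $T_0\nu$ be the law of $(\Phi(\tau,U),\Phi(\tau,U'))$, where the pairs $(U_m,U'_m)$ are independent with law $\nu$ and the type is shared. If $\nu$ has marginals $\mu$ and $\mu'$, let
$$T_s\nu:=(1-s)\,T_0\nu+s\,(T\mu\otimes T\mu').$$
By Lemma 1, this is continuous in $(s,\nu)$. The *disagreement* of $\nu$ is $D(\nu):=\mathbb E|X-X'|$ for $(X,X')\sim\nu$.

### 5.1 Small Disagreement Cannot Sustain Itself

**Lemma 3.** *For every supercritical ensemble there is a $\kappa>0$ such that $T_s\nu=\nu$ and $D(\nu)\le2\kappa$ together imply $D(\nu)=0$ and $s=0$.*

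*Proof.* Otherwise there are fixed points $T_{s_k}\nu_k=\nu_k$ with $D_k:=D(\nu_k)\to0$ and $D_k+s_k>0$. Both marginals of $\nu_k$ are stationary. Along a subsequence, $\nu_k$ converges to the law of $(X,X)$, where $X$ has a stationary law $\mu$. By Lemma 2, $\mu$ has default probability $p\in(0,1)$ and unbounded $A_L$. We derive a contradiction by bounding $A_L$.

*Step 1: disagreement is comparable to disagreement about defaults.* Let $P_k$ be the probability under $\nu_k$ that exactly one coordinate is zero. Stationary laws are supported on $\{0\}\cup[\Delta,1]$. Hence $P_k\le D_k/\Delta\to0$, and the default probabilities of both marginals tend to $p$.

The product term in $T_{s_k}\nu_k$ shows that $P_k\ge s_k\,p(1-p)$ for large $k$. In particular, $s_k\to0$. When the type and the default status are shared, part 2 of Lemma 1 applies, so $D_k\le s_k+P_k+\gamma D_k$. Together, these bounds give $P_k>0$ and
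$$D_k\le C_0P_k,\qquad C_0:=\frac1{1-\gamma}\Big(1+\frac1{p(1-p)}\Big).\tag{3}$$

*Step 2: disagreement about defaults is amplified.* Fix $L$, and let $J$ be the number of inner nodes of the tree of depth $L$. As measures, $\nu_k\ge(1-s_k)T_0\nu_k$. Applying this at every inner node gives $\nu_k\ge(1-s_k)^JT_0^L\nu_k$. Thus
$$D_k\ge(1-s_k)^J\,\mathbb E|\Phi_L(U)-\Phi_L(U')|,$$
where the leaf pairs $(U_\ell,U'_\ell)$ are independent with law $\nu_k$.

Let $E_\ell$ be the event that $\ell$ is the only leaf at which exactly one coordinate is zero. These events are disjoint, and each has probability $(1-o(1))P_k$ as $k\to\infty$.

Condition on $E_\ell$. The other leaf pairs remain independent, and their law tends to that of $(X,X)$. By (2), we may replace them by common values drawn from $\mu$, at a cost of $o(1)$. At leaf $\ell$, one value is $0$ and the other is at least $\Delta$. By monotonicity, the conditional expectation of $|\Phi_L(U)-\Phi_L(U')|$ is at least
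$$\mathbb E|\Phi_L(\ell\leftarrow0)-\Phi_L(\ell\leftarrow\Delta)|-o(1).$$
Summing over $\ell$ yields $D_k\ge(A_L-o(1))P_k$. By (3), $A_L\le C_0$. Since $C_0$ does not depend on $L$, this is the desired contradiction. □

### 5.2 Pairs of Solutions Obey the Mean-Field Map

A solution is chosen after the network is known, so nothing makes the losses of a bank's reference entities independent a priori. The next lemma shows that *all* pairs of solutions nevertheless satisfy the mean-field equation approximately.

**Lemma 4.** *For every regular ensemble and every $\eta>0$, there are $\varepsilon,\delta,\zeta>0$ such that the following holds for all large $n$ and all $s\in[0,1]$. With probability at least $1-\exp(-\zeta n)$ over an $s$-pair $(\omega,\omega')$, for all $(\varepsilon,\delta)$-solutions $x$ of $\omega$ and $x'$ of $\omega'$, the histogram $\nu$ of $(x_i,x'_i)_i$ satisfies $W(\nu,T_s\nu)\le\eta$.*

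*Proof.* Let $\zeta$ be small with $1/\zeta$ an integer, and let $\varepsilon=\zeta$. Write $\lfloor\cdot\rfloor$ for rounding down to a multiple of $\zeta$. Choose $R\ge2$ with $\gamma^{R-1}\le\zeta$. In this proof, the constants in $O(\cdot)$ depend only on the ensemble. In particular, they do not depend on $R$.

*Step 1: encoding a solution.* A *label* is a tuple $(z^0,\dots,z^R)$ of multiples of $\zeta$ in $[0,1]$ with $z^0=0$. Let $\mathcal Z$ be the finite set of labels. Given a type $\tau$, a $d$-tuple $w$ of labels and a bit $b$, define the label $\Psi(\tau,w,b)$ by
$$z^t=b\,\lfloor\psi(\tau,w^{t-1})\rfloor\qquad(1\le t\le R).$$

Given a solution $x$, we label the banks by induction on $t$. If $i$ is exceptional, let $z_i^t=\lfloor x_i\rfloor$ for all $t\ge1$. Otherwise let $z_i=\Psi(\tau_i,z[i],b_i)$, with the bit $b_i$ from Lemma 1. By parts 2 and 4 of that lemma,
$$\|z^t-x\|_\infty\le\gamma\,\|z^{t-1}-x\|_\infty+3\zeta.$$
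Hence $z^{R-1}$ and $z^R$ are within $O(\zeta)$ of $x$ in every coordinate.

Call $\Psi(\tau,w,b)$ *canonical* for $(\tau,w)$ if $b=\mathbf 1\{g(\tau,w^R)<0\}$. Call it *admissible* if it is canonical or if $|g(\tau,w^R)|\le C_1\zeta$. By part 4 of Lemma 1, we can choose the constant $C_1$, depending only on the ensemble, so that every non-exceptional bank has an admissible label.

A pair of solutions thus yields a vector $y\in(\mathcal Z^2)^n$ in which at most $2\delta n$ banks are inadmissible in one network or the other. We call any such vector *feasible*.

*Step 2: counting feasible vectors.* Fix $y\in(\mathcal Z^2)^n$ with histogram $\pi$, and draw the $s$-pair. For $v\in\mathcal Z^2$, let $q(v)$ be the probability that $v$ is admissible for bank $i$ in both networks. Let $q_0(v)$ be the probability that it is canonical in both. These numbers depend only on $\pi$ and $s$.

The function $q_0$ is a probability law and $q\ge q_0$. A bank has at most four admissible pairs of labels. Since there are no ties, it has more than one with probability $O(\zeta)$. Hence $\sum_vq(v)\le1+O(\zeta)$.

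Let $\theta=\zeta/|\mathcal Z|^2$ and $Q=\sum_v(q(v)+\theta)$, so that $Q\le1+C_2\zeta$ for a constant $C_2$ that depends only on the ensemble. The law $\bar q=(q+\theta)/Q$ is within $O(\zeta)$ of $q_0$ in total variation. Choose $\delta$ such that $2\delta\log(1/\theta)\le\zeta$.

Let $B$ be the number of inadmissible banks. For fixed $y$, the banks are admissible independently of each other. Therefore
$$\mathbb P(y\text{ is feasible})\le\theta^{-2\delta n}\,\mathbb E\,\theta^B\le\exp(\zeta n)\prod_i\big(q(y_i)+\theta\big).$$
By (1), the expected number of feasible vectors with histogram $\pi$ is at most
$$\exp(\zeta n)\,Q^n\,P_{\bar q}(\pi)\le\exp\big(n\,[(C_2+1)\zeta-\mathrm{KL}(\pi\|\bar q)]\big).$$
There are only polynomially many histograms. So, with probability at least $1-\exp(-\zeta n)$, every feasible vector satisfies $\mathrm{KL}(\pi\|\bar q)\le(C_2+3)\zeta$. By Pinsker's inequality, $\pi$ is then within $O(\sqrt\zeta)$ of $q_0$ in total variation.

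*Step 3: decoding.* Let $y$ come from solutions $x,x'$, and project each pair of labels to its two last entries. The projection of $\pi$ is within $O(\zeta)$ of $\nu$ in $W$.

To sample from the projection of $q_0$, keep $y$ fixed, draw a fresh pair of records for one bank, and evaluate
$$\mathbf 1\{g(\tau,w^R)<0\}\,\lfloor\psi(\tau,w^{R-1})\rfloor$$
in each copy. If we instead evaluate $\Phi$ on the values of $x$ and $x'$ at the same reference entities, we obtain exactly the law $T_s\nu$. The two results differ by $O(\zeta)$ in expectation, by Step 1 and Lemma 1.

Hence $W(\nu,T_s\nu)=O(\sqrt\zeta)$, which is at most $\eta$ for small $\zeta$. □

**Corollary 1** (Overlap Gap). *For every supercritical ensemble there are $\varepsilon,\delta,\kappa,\zeta>0$ with $\delta\le\kappa/4$ such that the following holds for all large $n$ and all $s$. With probability at least $1-\exp(-\zeta n)$ over an $s$-pair, all $(\varepsilon,\delta)$-solutions $x$ of $\omega$ and $x'$ of $\omega'$ satisfy:*

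1. *$\|x-x'\|_1\notin[\kappa n,2\kappa n]$;*
2. *if $s\ge1/2$, then $\|x-x'\|_1>2\kappa n$.*

*Proof.* Take $\kappa$ from Lemma 3. Consider the pairs $(s,\nu)$ for which either $D(\nu)\in[\kappa,2\kappa]$, or $s\ge1/2$ and $D(\nu)\le2\kappa$. They form a compact set that contains no fixed point. So $W(\nu,T_s\nu)\ge2\eta$ on this set, for some $\eta>0$. Apply Lemma 4 with this $\eta$, and decrease $\delta$ if necessary. □

### 5.3 From the Gap to the Lower Bound

*Proof of Theorem 3.* Take the constants from Corollary 1, and let $k$ be an even integer with $n/h\le k\le3n/h$. Draw a network $\omega^0$. For $t<k$, obtain $\omega^{t+1}$ from $\omega^t$ by redrawing each record with probability $h/n$. Then $(\omega^0,\omega^t)$ is an $s_t$-pair with $s_t=1-(1-h/n)^t$, and $s_k\ge1/2$.

Run $\mathcal M$ on all these networks with the same seed. Call step $t$ *good* if $\mathcal M$ succeeds on both $\omega^t$ and $\omega^{t+1}$, and the two outputs are within $\ell_1$ distance $\kappa n/2$.

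*Upper bound.* Suppose that all steps are good. Let $x^t$ be an $(\varepsilon,\delta)$-solution of $\omega^t$ within $\delta n$ of the output. Then $\|x^{t+1}-x^t\|_1\le\kappa n$. So the sequence $\|x^t-x^0\|_1$ starts at zero and either enters $[\kappa n,2\kappa n]$ or ends below $\kappa n$. In both cases, the conclusion of Corollary 1 fails for some pair $(\omega^0,\omega^t)$. For large $n$, we get
$$\mathbb P(\text{all steps are good})\le k\exp(-\zeta n)\le\exp(-\zeta n/2).\tag{4}$$

*Lower bound.* Consider a single step. Condition on the seed, the set of redrawn records and the records that are kept. The two networks are then independent and identically distributed. By Jensen's inequality, both runs succeed with probability at least $\rho^2$.

Redrawing the records one at a time shows that the expected distance between the two outputs is at most $h\sigma$. By Markov's inequality, a step is good with probability
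$$w\ge\rho^2-\frac{2h\sigma}{\kappa n}.$$

For a fixed seed, define an operator on square-integrable functions of the network by
$$(Gf)(\omega^0):=\mathbb E\big[\mathbf 1\{\text{step }0\text{ is good}\}\,f(\omega^1)\mid\omega^0\big].$$
It is self-adjoint, because $(\omega^0,\omega^1)$ is exchangeable and being good is symmetric. Given the seed, all steps are good with probability $\langle1,G^k1\rangle$. As $k$ is even, the spectral theorem and Jensen's inequality give $\langle1,G^k1\rangle\ge\langle1,G1\rangle^k$. Averaging over the seed and using Jensen's inequality again, all steps are good with probability at least $w^k$.

Comparing with (4) gives $w\le\exp(-\zeta n/(2k))\le\exp(-\zeta h/6)$. This is the claim, with $C=2/\kappa$ and $c=\zeta/6$. □

The theorem covers two classes of algorithms that are standard in the study of random problems. A mechanism has *degree* $D$ if, for each seed, it is a sum of functions that each depend on at most $D$ records. This includes polynomials of degree $D$ in any encoding of the individual records. A mechanism is *$R$-local* if its output at a bank depends only on the seed and on the part of the network within distance $R$. Here references may be followed in both directions.

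**Corollary 2.** *In a supercritical ensemble, with $\varepsilon,\delta$ as in Theorem 3, the following mechanisms succeed with probability $o(1)$:*

1. *mechanisms of degree $o(n)$ with $\mathbb E\|\mathcal M\|_2^2=O(n)$;*
2. *$R$-local mechanisms with outputs in $[0,1]^n$ and $(2d)^R=o(n)$.*

*Proof.* For part 1, the Efron–Stein decomposition gives
$$\sum_i\mathbb E\|\mathcal M(\omega)-\mathcal M(\omega^{(i)})\|_2^2\le2D\,\mathbb E\|\mathcal M\|_2^2.$$
By Cauchy–Schwarz, $\sigma=O(\sqrt{Dn})=o(n)$.

For part 2, redrawing record $i$ affects only banks within distance $R+1$ of $i$ in one of the two networks. The expected number of paths of length $t$ from $i$ is at most $(2d)^t$. Hence $\sigma=O((2d)^R)$. □

## 6 Locating the Threshold

We now ask which features of a market place it on either side of the threshold. All ensembles in this section are regular by the remarks after Definition 3.

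### 6.1 The Number of Contracts

Let $\alpha=\beta=0$ and $e=0$. Fill each slot independently with probability $q>0$, with a notional drawn uniformly from $[1,2]$. A bank then survives exactly if it holds a CDS on a defaulting bank. In graph terms, the defaulting banks of an exact solution form a kernel of a random digraph.

**Proposition 1.** *This ensemble is subcritical if the mean number $dq$ of CDSs per bank is less than $(1+1/d)^{d-1}$, and supercritical if it is greater.*

*Proof.* Losses lie in $\{0,1\}$, and stationarity reads $p=(1-qp)^d$. This equation has a unique root, which lies in $(0,1)$. Since $\gamma=0$ and $\Delta=1$, Lemma 2 gives $A_L=N(0,1)^L$. Also $I_L=2p(1-p)A_L$. So $\lambda=N(0,1)$.

Put $u=1-qp$, so that $qu^d=1-u$. A slot decides the default status exactly if it is filled and no other slot pays. Thus
$$\lambda=dq\,u^{d-1}=d(1-u)/u.$$
As $u$ decreases in $q$, $\lambda$ increases in $q$. It equals one at $u=d/(d+1)$, that is, at $dq=(1+1/d)^{d-1}$. □

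For $d=2$ the threshold is $3/2$. As $d$ grows, it tends to Euler's number.

### 6.2 Heterogeneity and Diversification

If capital is widely dispersed, few banks are close enough to default for a single contract to matter.

**Proposition 2.** *Let $\alpha=\beta<1$ and $\sum_m|c_m|\le\Lambda$. Suppose that, conditional on the notionals, $e$ has density at most $f$. If $\Lambda\,(\alpha+(1-\alpha)f)<1$, the ensemble is subcritical.*

*Proof.* Here $N(u,v)\le f\Lambda|u-v|$ and $A_L\le(1-\alpha)M_L$. Lemma 2 gives $M_{L+1}\le\Lambda(\alpha+(1-\alpha)f)M_L$, and $I_L\le M_L$. □

If banks are alike, however, diversification alone can push the market over the threshold.

**Proposition 3.** *Fix any $\alpha<1$, $\beta\in[0,1]$ and $\Lambda\in(0,1)$. Let all banks have the same external assets $e<1$, close enough to 1 that $1-e<\Lambda\Delta/2$. Let the notionals be independent and uniform on $[0,\Lambda/d]$. Then $\lambda(\mu)=\Omega(\sqrt d)$ as $d\to\infty$, uniformly over stationary $\mu$. In particular, the ensemble is supercritical for all large $d$.*

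*Proof.* Let $\theta=1-e$ and $y=\sum_mc_mX_m$, where the $X_m$ are independent with law $\mu$. Then $p=\mathbb P(y<\theta)$, $\mathrm{Var}(y)\le\Lambda^2/d$, and
$$\Lambda\Delta p/2\le\mathbb Ey\le\Lambda p/2.\tag{5}$$

We first show that $\mathbb Ey=\theta\pm B/\sqrt d$ for a large constant $B$. If $\mathbb Ey$ were larger, Chebyshev's inequality would give $p\le\Lambda^2/B^2$, and (5) would give $\mathbb Ey<\theta$. If it were smaller, we would have $p\ge1-\Lambda^2/B^2$, and (5) would give $\mathbb Ey>\theta$. Both are contradictions. By (5) again, $0<p<1$ for large $d$.

Fix a slot $m$, let $y'=y-c_mX_m$, and let $\bar y=\mathbb E[y'\mid X]$. By Chebyshev's inequality, $\bar y=\theta\pm O(1/\sqrt d)$ with probability at least $1/2$. Condition on such an $X$. Then $\sum_{k\ne m}X_k=\Theta(d)$. So $y'$ is a sum of independent uniform variables, each at most $\Lambda/d$, with total standard deviation $\Theta(1/\sqrt d)$.

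For any constant $B'>0$, the Berry–Esseen theorem shows that $y'-\bar y$ lies in $[B'/\sqrt d,\,2B'/\sqrt d]$ with probability $\Omega(1)$. The density of $y'$ is symmetric and unimodal, so it is $\Omega(\sqrt d)$ on all of $\bar y\pm B'/\sqrt d$. Choose $B'$ so that this range contains $[\theta-\Lambda/d,\theta]$.

Changing slot $m$ from $0$ to $\Delta$ changes the default status if $\theta-c_m\Delta\le y'<\theta$. By the above, this has probability $\Omega(1/\sqrt d)$. Summing over the slots gives $N(0,\Delta)=\Omega(\sqrt d)$. By Lemma 2, $\lambda(\mu)\ge N(0,\Delta)$. □

With $\alpha=\beta=1$, the clearing map of these same networks is a $\Lambda$-contraction in the maximum norm. It has a unique solution, which plain iteration approximates in $O(\log(1/\varepsilon))$ rounds. The difficulty in Proposition 3 is therefore caused by the default costs, even if they are tiny.

## 7 Beyond Stable Mechanisms

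For one supercritical ensemble, we can relate the running time of arbitrary algorithms to cryptography.

Let $d\ge3$ be odd and $\alpha=\beta=0$. In the *majority ensemble*, each bank is a buyer or a seller with equal probability. A buyer has all notionals equal to $2/d$ and $e$ uniform on $[0,1/(2d)]$. A seller has all notionals equal to $-2/d$ and $e-2$ uniform on $[0,1/(2d)]$.

For losses in $\{0,1\}$, a seller defaults exactly if a majority of its reference entities default, and a buyer does the opposite. In both cases $|g|\ge1/(2d)$. The only stationary law is uniform on $\{0,1\}$. As in Proposition 1, $\lambda=N(0,1)$. This is the total influence of the majority function, which is at least $3/2$.

The random references define a function $F:\{0,1\}^n\to\{0,1\}^n$ by $F(b)_i=b_i\oplus\mathrm{Maj}(b[i])$. It is an instance of the local construction that Goldreich (2000) proposed as a candidate one-way function. The following statement about it is unproven.

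**Assumption 1.** There is a $c>0$ such that every randomized algorithm with running time $2^{cn}$, given the references and $F(b)$ for a uniformly random $b$, finds a preimage with probability at most $2^{-cn}$ for all large $n$.

The step from exact to approximate inversion below is close to arguments of Applebaum (2017).

**Theorem 4.** *If Assumption 1 holds for $d$, there are $\varepsilon,\delta>0$ such that every algorithm with running time $2^{cn/2}$ finds an $(\varepsilon,\delta)$-solution in the majority ensemble with probability $o(1)$.*

*Proof.* Let $\varepsilon=1/(20d)$, and let $v\in\{0,1\}^n$ indicate the buyers. Round an $(\varepsilon,\delta)$-solution to a bit vector $b$. Suppose that neither $i$ nor any of its reference entities is exceptional. Then rounding changes the surplus of $i$ by at most $2\varepsilon$, and the tolerance $\varepsilon l$ is at most $3\varepsilon$. Since $5\varepsilon<1/(2d)$, we have $F(b)_i=v_i$.

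With high probability, the sum of the squared in-degrees is $O(n)$. By Cauchy–Schwarz, any $\delta n$ banks are then referenced $O(\sqrt\delta\,n)$ times. So $F(b)$ is within Hamming distance $\delta'n$ of $v$, where $\delta'=O(\sqrt\delta)$. Choose $\delta$ so small that a Hamming ball of this radius has size $H\le2^{cn/2}$.

Suppose that a clearing algorithm has success probability $\rho$. To invert $y=F(b^*)$, draw $v$ uniformly from the ball around $y$, build a network with buyers $v$, and return the rounded output $b(v)$.

Fix the references and all other randomness. For each $v$ with $F(b(v))$ in the ball around $v$, we have $y=F(b(v))$ with probability at least $2^{-n}$. We then draw this very $v$ with probability $1/H$, and we invert $y$. On average, there are at least $(\rho-o(1))2^n$ such vectors $v$. So we invert with probability at least $(\rho-o(1))2^{-cn/2}$, and Assumption 1 forces $\rho=o(1)$. □

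## 8 Conclusion

We have studied clearing in sparse random networks of CDSs with default costs and a safe dealer. Almost all banks in such a network can be approximately cleared at once. In regular ensembles, the amplification factor decides whether this can be done in a stable way. Below one, a simple linear-time algorithm suffices. Above one, every sufficiently accurate mechanism reacts to a change at one bank by revising its verdict on a constant fraction of the system.

The complexity of CDS networks is therefore not confined to engineered instances. For stress tests, Theorem 3 identifies an obstacle that more computing power cannot remove. The amplification factor also gives regulators something to monitor, since it depends only on the distribution of individual balance sheets. Propositions 2 and 3 show that small exposures are harmless when capital is dispersed, but need not be when banks are alike. A rule that makes capital buffers more uniform can thus move a market towards the unstable regime.

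Several questions remain. We have not treated the critical case $\lambda=1$, and our threshold does not cover $\beta\Lambda\ge1$, where losses can be amplified without any change in the set of defaulting banks. Interbank debt and counterparty risk make the records of different banks dependent, so they call for a version of Lemma 4 in a configuration model. Finally, it would be valuable to know whether supercritical ensembles other than the one in Section 7 can be shown hard for all polynomial-time algorithms under an established assumption.
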